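\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}

\title{\bf A short proof of asymptotic normality for the multi-response
Azadkia--Chatterjee rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ansari and Fuchs extended Azadkia and Chatterjee's rank correlation to several
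response variables and proved that the resulting estimator $T_n$ is asymptotically
normal. We give a short proof of their theorem that relies on textbook results
only. It uses no H\'ajek representation and no previous limit theorem for rank or
nearest neighbor statistics. Instead, two applications of one covariance identity
reduce normal approximation to a first moment bound for second-order differences,
and this bound follows by counting. The argument also removes the two moment
conditions from the theorem and yields the rate $n^{-1/2}$ in Wasserstein distance.
\end{abstract}

\noindent{\it Keywords:} bounded differences, measure of predictability,
nearest neighbor graph, Stein's method

\section{Introduction}

The rank correlation $\xi$ of Azadkia and Chatterjee \cite{AC} measures how
strongly a single response depends on predictors $\XX=(X_1,\dots,X_p)$. For a
response vector $\YY=(Y_1,\dots,Y_q)$, Ansari and Fuchs \cite{AF} apply $\xi$ to
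one component after the other and combine the values into a coefficient
$T(\YY,\XX)\in[0,1]$. It vanishes exactly under independence, and it equals $1$
exactly when $\YY$ is \emph{perfectly dependent} on $\XX$, that is, almost surely
a measurable function of $\XX$. Their main theorem states that the plug-in
estimator $T_n$ is asymptotically normal.

The estimator is a quotient built from $2q-1$ nearest neighbor graphs and from
ranks, each of which depends on the whole sample. The proof in
\cite[Section~6]{AF} first eliminates the ranks through the H\'ajek representation
of Lin and Han \cite{LH}, whose derivation takes up a large part of that paper. It
then modifies Chatterjee's nearest neighbor central limit theorem
\cite[Theorem~3.4]{Ch} so as to cover several graphs, adapts the variance bounds of
\cite{LH}, and passes to the quotient through a series of variance comparisons.

Later work treats related statistics. For Chatterjee's coefficient with a scalar
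predictor, there are proofs of asymptotic normality by empirical processes
\cite{Kr} and by martingales \cite{CGP}. Gao, Han and Li \cite{GHL} build on
\cite{LH} to handle the conditional version of $\xi$, which involves two graphs.
They assume a continuous density for the predictors and also determine the limiting
variance. For $T_n$ itself, we know of no proof other than that of \cite{AF}.

In the present paper we keep the ranks and work directly with the estimator
$\xi_n$ of $\xi$. The proof rests on three observations.
\begin{enumerate}[(1)]
\item A function of independent variables with bounded first differences is close
to normal as soon as its second differences are small \emph{in $L^1$}
(Proposition~\ref{prop:normal}). No local dependence structure is required.
\item Up to an affine map, $\xi_n$ is a sum of $n^2$ indicators, and each
indicator contributes to the second differences of at most six pairs of
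observations (Lemma~\ref{lem:diff}). The resulting bounds pass to linear
combinations by the triangle inequality, so the interplay of different graphs never
has to be examined.
\item The order of the variance follows from the Efron--Stein inequality and
Bessel's inequality, without computing the variance (Lemma~\ref{lem:var}).
\end{enumerate}
Bounded differences also give fourth moment bounds, after which the quotient is
linearized by a single identity.

Throughout, $p,q\ge1$ and the law of $(\XX,\YY)$ are fixed, and $(\XX_k,\YY_k)$,
$k=1,\dots,n$, are i.i.d.\ copies of $(\XX,\YY)$, where $n\geq4$. We write
$\|\cdot\|_r$ for the $L^r$-norm and $C$ for finite constants that depend only on
$p$ and $q$ and may change from line to line.

\section{Asymptotic Normality}\label{sec:main}

Let $(\XX,\YY)$ have a continuous distribution function. Then all univariate
marginals are continuous, so almost surely no two observations agree in any
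coordinate. For a component $Y_i$ and a non-empty subvector $\VV$ of $(\XX,\YY)$,
the estimator of \cite{AC} takes the form
\begin{align}\label{eq:xi}
 \xi_n(Y_i,\VV)
 =\frac{6}{n^2-1}\sum_{k=1}^n\min\{R_k,R_{N(k)}\}-\frac{2n+1}{n-1}
 =1-\frac{6}{n^2-1}\sum_{k=1}^n(R_k-R_{N(k)})^+ .
\end{align}
Here $R_k$ is the rank of the $k$th observation of $Y_i$, and $\VV_{N(k)}$ is a
Euclidean nearest neighbor of $\VV_k$, chosen uniformly at random if there are
several. Since $0\le(R_k-R_{N(k)})^+\le R_k-1$, we have $-2\le\xi_n\le1$. The
estimator of Ansari and Fuchs is
\begin{align*}
 T_n:=1-\frac{q-\Lambda_n}{q-\alpha_n},
\end{align*}
where
\begin{align*}
 \Lambda_n:=\sum_{i=1}^q\xi_n(Y_i,(\XX,Y_{i-1},\dots,Y_1)),\qquad
 \alpha_n:=\sum_{i=2}^q\xi_n(Y_i,(Y_{i-1},\dots,Y_1)).
\end{align*}
Let $\zeta$ be standard normal. For a random variable $W$ with
$0<\Var(W)<\infty$, let
\begin{align*}
 \delta(W):=\sup\Big\{\Big|\E\,h\Big(\frac{W-\E[W]}{\sqrt{\Var(W)}}\Big)
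 -\E\,h(\zeta)\Big| \,:\, h \text{ is $1$-Lipschitz}\Big\}
\end{align*}
be the Wasserstein distance between the standardization of $W$ and $\zeta$. A
correlation with a constant is understood to be $0$.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let the distribution function of $(\XX,\YY)$ be continuous. If $\YY$ is not
perfectly dependent on $\XX$ and
\begin{align}\label{eq:cor}
 \limsup_{n\to\infty}\Cor(\Lambda_n,\alpha_n)<1,
\end{align}
then $\liminf_{n\to\infty}n\Var(T_n)>0$ and $\delta(T_n)=O(n^{-1/2})$. In
particular,
\begin{align*}
 \frac{T_n-\E[T_n]}{\sqrt{\Var(T_n)}}\xrightarrow{\ d\ }\mathcal N(0,1).
\end{align*}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:main} contains \cite[Theorem~3.3]{AF}. There it is assumed
in addition that some $Y_i$, $i\ge2$, is not perfectly dependent on
$(Y_1,\dots,Y_{i-1})$, and that the standardizations of $\Lambda_n$ and $\alpha_n$
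have uniformly bounded moments of some order greater than $2$.
\item For $q=1$ we have $\alpha_n=0$, so \eqref{eq:cor} is void. We recover the
central limit theorem for $\xi_n$ in \cite[Theorem~1.1]{LH}, now with a rate.
\item The result \cite[Theorem~3.4]{Ch} behind the earlier proofs requires the
distance between two observations to have no atoms. The proof below allows tied
distances.
\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $Z_1,\dots,Z_n$ be independent random elements, and let $(Z_1',\dots,Z_n')$ be
an independent copy of $Z=(Z_1,\dots,Z_n)$. For a bounded measurable function
$G=G(Z)$, write $G^k$ for its value after $Z_k$ is replaced by $Z_k'$, and
$G^{jk}$ for its value after both $Z_j$ and $Z_k$ are replaced. Put
\begin{align*}
 \Delta_kG:=G-G^k,\qquad \Delta_j\Delta_kG:=G-G^j-G^k+G^{jk}\quad(j\ne k).
\end{align*}
With $\E_k:=\E[\,\cdot\,|Z_1,\dots,Z_k]$, the martingale differences of $G$ are
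$\E_k[G]-\E_{k-1}[G]=\E_k[\Delta_kG]$. We use three standard facts.
\begin{enumerate}[(F1)]
\item \emph{Stein's equation} \cite[Lemma~2.4]{CGS}. For every $1$-Lipschitz $h$
there is a function $\varphi$ with $2$-Lipschitz derivative such that
$\varphi'(x)-x\varphi(x)=h(x)-\E\,h(\zeta)$ for all $x\in\R$.
\item \emph{Efron--Stein inequality} \cite[Theorem~3.1]{BLM}. If, for each $j$,
$G_j$ is a bounded function of $(Z_k)_{k\neq j}$, then
$\Var(G)\le\sum_j\E[(G-G_j)^2]$.
\item \emph{Azuma--Hoeffding inequality} \cite{Az}, applied to the martingale
differences above. If $|\Delta_kG|\le c$ almost surely for all $k$, then
$P(|G-\E[G]|\ge t)\le2e^{-t^2/(2nc^2)}$ for $t>0$. By integration,
$\|G-\E[G]\|_4\le2c\sqrt n$.
\end{enumerate}
Steps 1 to 3 establish the three observations from the introduction, and Step 4
combines them.

\bigskip\noindent
{\bf Step 1: Normal approximation under bounded differences.}
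The combination of Stein's equation with a resampling identity for covariances is
due to Chatterjee \cite[Lemmas~2.3 and~2.4]{Ch}; see also \cite{DH,Du} for
identities of the type \eqref{eq:cov} below. The error term is usually bounded by a
variance, which leads to products of second differences; see
\cite[Theorem~2.5]{Ch} and \cite{LP}. We apply the identity a second time instead.

\begin{proposition}[Normal approximation]\label{prop:normal}
Let $W=W(Z)$ be bounded with variance $\sigma^2>0$, and let $|\Delta_kW|\le c$
almost surely for all $k$. Then
\begin{align*}
 \delta(W)\le\frac1{\sigma^3}\Big(5nc^3+4c^2\sum_{j\ne k}\E|\Delta_j\Delta_kW|\Big),
\end{align*}
where the sum is over ordered pairs $(j,k)$.
\end{proposition}

\begin{proof}
Let $G$ and $H$ be bounded functions of $Z$. Since $G^k$ does not involve $Z_k$,
and $\E_k[\Delta_kH]$ integrates to zero over $Z_k$, their product has mean zero.
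Hence $H-\E[H]=\sum_k\E_k[\Delta_kH]$ gives
\begin{align}\label{eq:cov}
 \Cov(G,H)=\sum_{k=1}^n\E\big[\Delta_kG\;\E_k[\Delta_kH]\big].
\end{align}
By homogeneity we may assume $\E[W]=0$ and $\sigma=1$. Put
$H_k:=\E_n[\Delta_kW]\,\E_k[\Delta_kW]$, so that $\sum_k\E[H_k]=1$ by
\eqref{eq:cov}. For $\varphi$ as in (F1), we have
$|\Delta_k\varphi(W)-\varphi'(W)\Delta_kW|\le c^2$. Thus \eqref{eq:cov}, applied
to $\varphi(W)$ and $W$, shows that $\E[W\varphi(W)]$ differs from
$\sum_k\E[\varphi'(W)H_k]$ by at most $nc^3$. Consequently,
\begin{align}\label{eq:stein}
 \big|\E[\varphi'(W)-W\varphi(W)]\big|
 \le nc^3+\sum_k\big|\Cov(\varphi'(W),H_k)\big|
 \le nc^3+2c\sum_{j,k}\E|\Delta_jH_k|,
\end{align}
where the last step uses \eqref{eq:cov} again, together with
$|\Delta_j\varphi'(W)|\le2c$.

Both factors of $H_k$ are bounded by $c$, so $|\Delta_kH_k|\le2c^2$. For $j\ne k$
and $r\in\{k,n\}$, the difference $\Delta_j\E_r[\Delta_kW]$ is zero if $j>r$, and
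equals $\E[\Delta_j\Delta_kW\,|\,Z_1,\dots,Z_r,Z_j']$ otherwise. The product rule
$\Delta_j(GH)=G\,\Delta_jH+H^j\Delta_jG$ therefore gives
$\E|\Delta_jH_k|\le2c\,\E|\Delta_j\Delta_kW|$. Inserting these bounds into
\eqref{eq:stein} proves the claim.
\end{proof}

\bigskip\noindent
{\bf Step 2: Differences of $\xi_n$.}
To model the tie-breaking, let $\pi_k$ consist of one uniformly random ordering of
$\{1,\dots,n\}\setminus\{k\}$ for each nearest neighbor graph. All orderings are
independent of each other and of the data. From now on,
$Z_k:=(\XX_k,\YY_k,\pi_k)$. The model is invariant under relabeling the
observations, and we refer to this as symmetry.

In Steps 2 and 3 we consider a single statistic $\xi_n=\xi_n(Y_i,\VV)$. Let
$U:=F_{Y_i}(Y_i)$, which is uniform on $(0,1)$. Since $Y_i=F_{Y_i}^{-1}(U)$ almost
surely, replacing $Y_i$ by $U$ affects neither the ranks nor perfect dependence.
For each $k$, list the indices $l\ne k$ by increasing distance $\|\VV_l-\VV_k\|$,
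with ties resolved by $\pi_k$. Let $N(k)$ and $M(k)$ be the first and second entry
of this list. By \eqref{eq:xi},
\begin{align}\label{eq:S}
 \xi_n=1-\frac{6S}{n^2-1},\qquad
 S:=\sum_{k=1}^n(R_k-R_{N(k)})^+=\sum_{k,m=1}^ns_{km},
\end{align}
where $s_{km}:=\1\{U_{N(k)}<U_m\le U_k\}$. The following facts go back to Stone
\cite{St}; see also \cite{AC}. We recall their proof.

\begin{lemma}[Nearest neighbors]\label{lem:nn}\leavevmode
\begin{enumerate}[(i)]
\item There is a constant $\tau$, depending only on $p+q$, such that almost surely
each index $j$ belongs to $\{N(k),M(k)\}$ for at most $\tau$ indices $k$.
\item For bounded measurable $f$, we have $\E|f(\VV_{N(1)})-f(\VV_1)|\to0$ as
$n\to\infty$. The same holds with $M(1)$ in place of $N(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Cover the space by a fixed finite number of cones with apex $\VV_j$ such that
any two rays in one cone form an angle of less than $60^\circ$. If $\VV_k$ and
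$\VV_l$ lie in one cone and $0<\|\VV_l-\VV_j\|\le\|\VV_k-\VV_j\|$, then
$\|\VV_k-\VV_l\|<\|\VV_k-\VV_j\|$ by the law of cosines. So, among three sample
points other than $\VV_j$ in one cone, a point farthest from the apex cannot have
$j$ as its first or second neighbor. Each cone thus contributes at most two
indices $k$.

(ii): By symmetry and (i),
$\E|f(\VV_{N(1)})|=\frac1n\E\sum_k|f(\VV_{N(k)})|\le\tau\,\E|f(\VV)|$, and likewise
for $M(1)$. It therefore suffices to treat bounded continuous $f$, as these are
dense in $L^1(P^{\VV})$. For such $f$ the claim holds because $\VV_1$ lies almost
surely in the support of $P^{\VV}$, so that its first two neighbors converge to it
in probability.
\end{proof}

We now delete a set $J$ of at most two observations. Let $s_{km}(J):=0$ if $k\in J$
or $m\in J$. Otherwise define $s_{km}(J)$ like $s_{km}$, with $N(k)$ replaced by
the first entry outside $J$ in the list of $k$. Then $S(J):=\sum_{k,m}s_{km}(J)$
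does not depend on $(Z_j)_{j\in J}$. For $j\ne l$, put
\begin{align*}
 D_j:=S-S(\{j\}),\qquad D_{jl}:=S-S(\{j\})-S(\{l\})+S(\{j,l\}).
\end{align*}

\begin{lemma}[First and second differences]\label{lem:diff}
Almost surely, $|D_j|\le Cn$ for all $j$. Moreover, $G=\xi_n$ satisfies
\begin{align}\label{eq:diff}
 \max_j|\Delta_jG|\le\frac Cn\quad\text{almost surely},\qquad
 \sum_{j\ne l}\E|\Delta_j\Delta_lG|\le C.
\end{align}
\end{lemma}

\begin{proof}
Deleting $j$ can change $s_{km}$ only if $j\in\{k,m,N(k)\}$. Hence
$|D_j|\le(2+\tau)n$ by Lemma~\ref{lem:nn}(i).

If $j\notin\{k,m,N(k),M(k)\}$, then $s_{km}(\{j\})=s_{km}$ and
$s_{km}(\{j,l\})=s_{km}(\{l\})$, because after the deletion of $l$ the neighbor of
$k$ is $N(k)$ or $M(k)$. Thus $(k,m)$ contributes to $D_{jl}$ only if both $j$ and
$l$ lie in $\{k,m,N(k),M(k)\}$. There are at most $12$ such ordered pairs $(j,l)$,
and each contribution has modulus at most $2$. Hence
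$\sum_{j\ne l}|D_{jl}|\le24n^2$.

Finally, $\Delta_j$ annihilates functions that do not depend on $Z_j$, so
$\Delta_jS=\Delta_jD_j$ and $\Delta_j\Delta_lS=\Delta_j\Delta_lD_{jl}$. Resampling
preserves the law of $Z$. Therefore $|\Delta_jS|\le2(2+\tau)n$ almost surely and
$\E|\Delta_j\Delta_lS|\le4\E|D_{jl}|$, and \eqref{eq:diff} follows from
\eqref{eq:S}.
\end{proof}

\bigskip\noindent
{\bf Step 3: The order of the variance.}
That $n\Var(\xi_n)$ tends to zero under perfect dependence, and stays away from
zero otherwise, is due to Lin and Han \cite[Proposition~1.2]{LH}. We give a direct
proof, with the lower bound in the conditional form needed in Step 4.

\begin{lemma}[Asymptotic variance]\label{lem:var}
Let $\cG:=\sigma(\VV_k,\pi_k:1\le k\le n)$.
\begin{enumerate}[(i)]
\item If $U$ is perfectly dependent on $\VV$, then $n\Var(\xi_n)\to0$.
\item Otherwise, $\liminf_{n\to\infty}n\,\E[\Var(\xi_n\,|\,\cG)]>0$.
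\end{enumerate}
\end{lemma}

\begin{proof}
(i): Define $\tilde s_{km}$ and $\tilde S$ like $s_{km}$ and $S$, with $M$ in place
of $N$. Deleting $k$ or $m$ turns $s_{km}$ into $0$, deleting $N(k)$ turns it into
$0$ or $\tilde s_{km}$, and deleting any other single index has no effect. Hence
$\sum_j|D_j|\le3S+\tilde S$. By (F2) and Lemma~\ref{lem:diff},
\begin{align*}
 \Var(S)\le\sum_j\E[D_j^2]\le Cn\,\E[3S+\tilde S].
\end{align*}
As $U$ is a bounded function of $\VV$, symmetry, Lemma~\ref{lem:nn}(ii) and the
Glivenko--Cantelli theorem give
\begin{align*}
 n^{-2}\,\E[S]\le\E|U_1-U_{N(1)}|+2\,\E\max_k|R_k/n-U_k|\longrightarrow0,
\end{align*}
and likewise $n^{-2}\,\E[\tilde S]\to0$. So $\Var(S)=o(n^3)$, which is the claim.

(ii): Given $\cG$, the map $N$ is fixed and the $U_k$ are independent with laws
$P^{U|\VV=\VV_k}$. Put $g_k:=U_k-\E[U_k|\VV_k]$ and
$b_{jl}:=-\E[Sg_jg_l\,|\,\cG]$. Conditionally on $\cG$, the products $g_jg_l$,
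$j<l$, are centered, orthogonal and bounded by $1$. Bessel's inequality gives
$\Var(S\,|\,\cG)\ge\sum_{j<l}b_{jl}^2\ge\frac12\sum_kb_{k,N(k)}^2$. By symmetry and
Jensen's inequality,
\begin{align}\label{eq:bessel}
 \E[\Var(S\,|\,\cG)]\ge\frac n2\,\big(\E[b_{1,N(1)}]\big)^2 .
\end{align}
In view of \eqref{eq:S}, it remains to show that
$\liminf_n\E[b_{1,N(1)}]/n>0$.

Let $\psi_t(\vv):=\Cov(U,\1\{U\ge t\}\,|\,\VV=\vv)$. As a covariance of two
non-decreasing $[0,1]$-valued functions of $U$, it lies in $[0,1]$, and
$\int_0^1\psi_t(\vv)\de t=\Var(U\,|\,\VV=\vv)$. Write $l:=N(1)$. Since
$S+\sum_k\min\{R_k,R_{N(k)}\}$ is constant,
\begin{align*}
 b_{1l}=\sum_{k,m}\E\big[g_1g_l\,\1\{U_k\ge U_m\}\,\1\{U_{N(k)}\ge U_m\}\,\big|\,\cG\big].
\end{align*}
A summand vanishes unless $\{1,l\}\subseteq\{k,N(k),m\}$. By
Lemma~\ref{lem:nn}(i), at most $2(1+\tau)$ of the remaining summands have
$m\in\{1,l\}$, and each of them is at least $-1$. For $m\notin\{1,l\}$, the
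condition reads $\{k,N(k)\}=\{1,l\}$. It holds for $k=1$, and whenever it holds the
summand equals $\E[\psi_{U_m}(\VV_1)\psi_{U_m}(\VV_l)\,|\,\cG]\ge0$. Keeping only
$k=1$ and using symmetry in $m$, we get
\begin{align*}
 \E[b_{1,N(1)}]\ge(n-1)\,
 \E\big[\1\{N(1)\ne n\}\,\psi_{U_n}(\VV_1)\,\psi_{U_n}(\VV_{N(1)})\big]-C.
\end{align*}
Let $N^*$ be the neighbor of $1$ among the first $n-1$ observations. Then
$N^*=N(1)$ outside the event $\{N(1)=n\}$, which has probability $1/(n-1)$.
Moreover, $U_n$ is uniform and independent of $(\VV_1,\VV_{N^*})$. Hence
\begin{align*}
 \E[b_{1,N(1)}]\ge(n-1)\int_0^1\E[\psi_t(\VV_1)\psi_t(\VV_{N^*})]\de t-C.
\end{align*}
By Lemma~\ref{lem:nn}(ii) for sample size $n-1$ and dominated convergence, the
integral tends to $\int_0^1\E[\psi_t(\VV)^2]\de t\ge(\E[\Var(U\,|\,\VV)])^2$. This
is positive because $U$ is not perfectly dependent on $\VV$.
\end{proof}

\bigskip\noindent
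{\bf Step 4: From $\xi_n$ to $T_n$.}
Two ideas in this step are taken from \cite{AF}. One is to condition at the last
response that is not determined by $\XX$ and the earlier responses. The other is to
compare $T_n$ with a linear combination of $\Lambda_n$ and $\alpha_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\xi_{n,i}$ for the $i$th summand of $\Lambda_n$. Let $r$ be the largest
index such that $Y_r$ is not perfectly dependent on
$\VV:=(\XX,Y_{r-1},\dots,Y_1)$. It exists, since otherwise $\YY$ would be perfectly
dependent on $\XX$ by induction. Let $\cG$ be as in Lemma~\ref{lem:var} for this
$\VV$. The $\xi_{n,i}$ with $i<r$ are $\cG$-measurable, so
\begin{align*}
 \sqrt{\Var(\Lambda_n)}\ge\sqrt{\E[\Var(\xi_{n,r}\,|\,\cG)]}
 -\sum_{i>r}\sqrt{\Var(\xi_{n,i})}.
\end{align*}
The two parts of Lemma~\ref{lem:var} now yield $\liminf_nn\Var(\Lambda_n)>0$.

Put $A_n:=q-\Lambda_n\in[0,3q]$, $B_n:=q-\alpha_n\in[1,3q]$ and
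$\kappa_n:=\E[A_n]/\E[B_n]\in[0,3q]$. Then
\begin{align}\label{eq:lin}
 T_n=1-\kappa_n+W_n-W_n\,\frac{B_n-\E[B_n]}{B_n},
 \qquad\text{where}\quad W_n:=\frac{\kappa_nB_n-A_n}{\E[B_n]}
\end{align}
is centered. By \eqref{eq:cor}, there is $\rho\in(0,1)$ with
$\Cor(\Lambda_n,\alpha_n)\le\rho$ for large $n$. Since $\kappa_n\ge0$ and
$x^2-2\rho xy+y^2\ge(1-\rho^2)x^2$, there is $\varepsilon>0$ such that, for large
$n$,
\begin{align}\label{eq:low}
 \Var(W_n)=\frac{\Var(\Lambda_n-\kappa_n\alpha_n)}{\E[B_n]^2}
 \ge\frac{1-\rho^2}{9q^2}\Var(\Lambda_n)\ge\frac\varepsilon n .
\end{align}

Up to additive constants, $W_n$ and $B_n$ are linear combinations of at most $2q-1$
statistics of the form \eqref{eq:xi}, with coefficients bounded by $3q$. Hence both
satisfy \eqref{eq:diff}. Proposition~\ref{prop:normal} and \eqref{eq:low} give
\begin{align*}
 \delta(W_n)\le\frac{C}{n^2\Var(W_n)^{3/2}}=O(n^{-1/2}).
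\end{align*}
Further, centering does not increase the $L^2$-norm, and $B_n\ge1$. So
\eqref{eq:lin}, the Cauchy--Schwarz inequality and (F3) give
\begin{align}\label{eq:rem}
 \|T_n-\E[T_n]-W_n\|_2\le\|W_n\|_4\,\|B_n-\E[B_n]\|_4\le\frac Cn .
\end{align}
Together with \eqref{eq:low}, this shows $\liminf_nn\Var(T_n)>0$. Finally, non-zero
vectors in a normed space satisfy
$\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. Taking $x=T_n-\E[T_n]$ and $y=W_n$
in $L^2$, we conclude that
\[
 \delta(T_n)\le\delta(W_n)+\frac{2\,\|T_n-\E[T_n]-W_n\|_2}{\|W_n\|_2}=O(n^{-1/2}).
 \qedhere
\]
\end{proof}

\section{Discussion}

The asymptotic normality of $T_n$ comes down to the two difference bounds in
\eqref{eq:diff} and a lower bound on the variance. The correlation condition
\eqref{eq:cor}, which we have kept from \cite{AF}, enters only in \eqref{eq:low}.
We do not decide whether it can be dropped, and the method gives no formula for the
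asymptotic variance.

Since \eqref{eq:diff} and the bound $C/n$ in \eqref{eq:rem} are stable under
averaging, the proof also applies to the permutation invariant estimator
$\overline T_n$ of \cite{AF}, the mean of $T_n$ over all orderings of the
responses. For a continuous distribution function, it gives
$\delta(\overline T_n)=O(n^{-1/2})$ whenever $\liminf_nn\Var(\overline T_n)>0$.

\begin{thebibliography}{99}\small

\bibitem{AF} J.~Ansari and S.~Fuchs. A direct extension of Azadkia \& Chatterjee's
rank correlation to multi-response vectors. arXiv:2212.01621. (In the version of
July 2024, Theorem~3.3 is numbered 2.11.)

\bibitem{AC} M.~Azadkia and S.~Chatterjee. A simple measure of conditional
dependence. \emph{Ann. Statist.} 49:3070--3102, 2021.

\bibitem{Az} K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.} 19:357--367, 1967.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
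Inequalities}. Oxford University Press, 2013.

\bibitem{Ch} S.~Chatterjee. A new method of normal approximation.
\emph{Ann. Probab.} 36:1584--1610, 2008.

\bibitem{CGS} L.~H.~Y.~Chen, L.~Goldstein and Q.-M.~Shao. \emph{Normal
Approximation by Stein's Method}. Springer, 2011.

\bibitem{CGP} R.~Chhaibi, F.~Gamboa and C.~Pellegrini. A martingale approach to
fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611, 2026.

\bibitem{DH} L.~Decreusefond and H.~Halconruy. Malliavin and Dirichlet structures
for independent random variables. \emph{Stochastic Process. Appl.}
129:2611--2653, 2019.

\bibitem{Du} N.~T.~Dung. Poisson and normal approximations for the measurable
functions of independent random variables. arXiv:1807.10925, 2018.

\bibitem{GHL} M.~Gao, F.~Han and Q.~Li. Limit theorems of Azadkia-Chatterjee's
conditional graph correlation. arXiv:2606.15433, 2026.

\bibitem{Kr} M.~Kroll. Asymptotic normality of Chatterjee's rank correlation.
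arXiv:2408.11547, 2024.

\bibitem{LP} R.~Lachi\`eze-Rey and G.~Peccati. New Berry--Esseen bounds for
functionals of binomial point processes. \emph{Ann. Appl. Probab.}
27:1992--2031, 2017.

\bibitem{LH} Z.~Lin and F.~Han. Limit theorems of Chatterjee's rank correlation.
arXiv:2204.08031, version of November 2022.

\bibitem{St} C.~J.~Stone. Consistent nonparametric regression.
\emph{Ann. Statist.} 5:595--620, 1977.

\end{thebibliography}
\end{document}
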